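# Minimax Sample Sizes for Two-Stage Randomized Experiments with Many Treatment Assignment Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-stage randomized experiment can compare many treatment assignment mechanisms. With $m$ equally represented mechanisms, the sample size formula of Jiang, Imai, and Malani calls for order $\sqrt m\,\sigma^2/\mu^2$ clusters to detect direct effects of root mean square $\mu$, where $\sigma^2$ is the variance of a cluster-level estimate. We determine how far this requirement can be reduced by changing the test and the allocation of clusters to mechanisms. We use the randomization-based framework with bounded outcomes, fix $\sigma$, the level $\alpha$, and the power $1-\beta>\alpha$, and let $M=\min(m,\mu^{-2})$ tend to infinity. If the number of clusters per mechanism is fixed in advance, no test improves on the order $\sqrt m$. If these numbers may be random, the minimax number of clusters is asymptotic to $\lambda(\log M)^2\sigma^2/\mu^2$, where $\lambda=\log\{(1-\alpha)/\beta\}$. If each assignment may depend on earlier outcomes, it is asymptotic to $\sqrt{2/(\pi e)}\,\lambda(\log M)\sigma^2/\mu^2$. The same results hold for spillover effects. The optimal sequential design, apart from randomized stopping near the boundary and at the start, keeps using a mechanism while an unbiased estimate of its squared effect stays positive.

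**Keywords:** experimental design, interference between units, minimax testing, sequential experiments, statistical power

## 1 Introduction

When units within a cluster interfere with one another, the effect of a treatment may depend on how many of them are treated. Two-stage randomized experiments reveal this dependence by assigning clusters to mechanisms with different treated proportions (Hudgens and Halloran, 2008). Without a model, such an experiment is informative only about the proportions it can assign. It is therefore useful to know the cost of including many of them.

Jiang, Imai, and Malani (2023), hereafter JIM, develop randomization-based tests of the hypotheses that all direct effects, or all spillover effects, vanish across $m$ mechanisms. Their sample size formulas take the allocation of clusters to mechanisms as given. Under balanced allocation, the number of clusters needed to detect a given root mean square effect grows like $\sqrt m$. JIM list sequential experimentation as a topic for future work. Baird et al. (2018) optimize the allocation, but for the standard errors of particular estimators in a superpopulation model.

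We find the smallest number of clusters with which any allocation and any test can guarantee a given power. Our results assume bounded outcomes and hold as $M=\min(m,\mu^{-2})\to\infty$, where $\mu$ is the root mean square effect to be detected. The level, the power, and the variance bound stay fixed.

We make three contributions. First, we show that the factor $\sqrt m$ is unavoidable under every fixed allocation. Second, we show that randomizing the allocation replaces it by $(\log M)^2$, and we obtain the exact constant. Third, we show that sequential allocation reduces it to $\log M$, again with the exact constant. In the last two cases, the cost stops growing with $m$ once $m$ exceeds $\mu^{-2}$, although no smoothness in the treated proportion is assumed.

The closest earlier results concern independent sampling. The rate $\sqrt m$ is classical for Gaussian means (Ingster and Suslina, 2003), and our first result only transfers it to finite populations. Kiefer (1958) showed that randomized unbalanced designs can have more local power than balanced ones. Spreading effort over many scales is an idea due to Levin (see Goldreich, 2014). Related designs test collections of distributions, under $\ell_1$-type separation, at a cost free of their number (Levi, Ron, and Rubinfeld, 2014; Diakonikolas and Kane, 2016). Our random allocation uses this idea.

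For sequential sampling, Castro (2014), building on Haupt, Castro, and Nowak (2011), studies signals of known sparsity. In our notation, he proves a lower bound of order $\sigma^2/\mu^2$ and nearly attains it. Jamieson, Haas, and Recht (2016) search for a biased coin with unknown parameters and obtain bounds that match up to logarithmic factors. Imbens et al. (2026) and Sandoval, Waudby-Smith, and Jordan (2026) test global null hypotheses under adaptive allocation, with guarantees on regret or on the growth of evidence. Given this literature, some polylogarithmic upper bound is to be expected. To our knowledge, the logarithmic lower bounds, the exact constants, and the sequential design are new, even for independent sampling.

Section 2 motivates the problem and Section 3 formalizes it. Section 4 gives the designs and the sample size formulas, and Section 5 concludes. The Supplementary Appendix contains the proofs.

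## 2 A Motivating Problem

The health insurance experiment analyzed by JIM used treated proportions of 50%, 70%, and 90%. For one outcome, the estimated direct effect had opposite signs at the two extremes. A planner who takes this possibility seriously cannot rely on the marginal direct effect, in which such effects cancel. The planner may instead want a test that is sensitive to effects at any of a large number of proportions.

The following heuristic explains why a balanced design is wasteful for this purpose. Suppose that a fraction $f$ of the mechanisms have effects of size $\mu/\sqrt f$. We can find one of them by drawing about $1/f$ mechanisms at random and giving each about $f\sigma^2/\mu^2$ clusters. The total, $\sigma^2/\mu^2$, depends on neither $f$ nor $m$. Because $f$ is unknown, about $\log M$ orders of magnitude must be covered. Guarding against false positives costs a second logarithm, unless unpromising mechanisms can be abandoned early. We will prove that both costs are necessary and find their exact size.

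## 3 Experimental Designs and Hypotheses of Interest

### 3.1 Assumptions

The population consists of $J$ clusters, and for convenience $J$ is even throughout. Mechanism $a\in\{1,\dots,m\}$ treats a completely randomized set of $k_j(a)$ of the $n_j$ units in cluster $j$. The numbers $k_j(1),\dots,k_j(m)$ are distinct elements of $\{1,\dots,n_j-1\}$, so $n_j>m$. They are otherwise arbitrary, and our results are uniform in them and in the cluster sizes.

**Assumption 1 (Partial and Stratified Interference).** The outcome of unit $i$ in cluster $j$ is a fixed number $Y_{ij}(z,a)$ determined by its own treatment $z\in\{0,1\}$ and the mechanism $a$ of its cluster.

Let $\overline Y(z,a)=J^{-1}\sum_j n_j^{-1}\sum_iY_{ij}(z,a)$. The average direct and spillover effects are
$$\mathrm{ADE}(a)=\overline Y(1,a)-\overline Y(0,a),\qquad \mathrm{ASE}(z;a,a')=\overline Y(z,a)-\overline Y(z,a').$$

### 3.2 Direct and spillover effects

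We treat the two testing problems together. Let $\widehat Y_j(z)$ be the mean observed outcome of the units with treatment $z$ in cluster $j$. When that cluster receives mechanism $a$, we summarize it by
$$X_j(a)=\begin{cases}\widehat Y_j(1)-\widehat Y_j(0)&\text{for direct effects,}\\ (\widehat Y_j(1),\widehat Y_j(0))^\top/\sqrt2&\text{for spillover effects.}\end{cases}$$
Taking expectations over the second-stage randomization, define
$$\theta_a=\frac1J\sum_j\mathbb E X_j(a),\qquad v_a=\frac1J\sum_j\mathbb E\|X_j(a)-\theta_a\|^2.$$
Set $\theta_0=0$ for direct effects and $\theta_0=m^{-1}\sum_{a=1}^m\theta_a$ for spillover effects. Write $d_a=\theta_a-\theta_0$ and $\Delta^2=m^{-1}\sum_a\|d_a\|^2$. In the two problems, respectively,
$$\Delta^2=\frac1m\sum_a\mathrm{ADE}(a)^2\quad\text{and}\quad\Delta^2=\frac1{4m^2}\sum_{z}\sum_{a,a'}\mathrm{ASE}(z;a,a')^2.$$
We test $H_0:\Delta=0$ against $H_1:\Delta\ge\mu$. The null hypotheses are JIM's $H_0^{\rm de}$ and $H_0^{\rm se}$. They restrict population averages only.

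**Assumption 2 (Bounded Outcomes and Variances).** All potential outcomes lie in $[0,1]$, and $v_a\le\sigma^2$ for every $a$.

The planning value $\sigma$ lies in $(0,1]$ for direct effects and in $(0,1/2]$ for spillover effects. At the upper endpoints, the variance bound holds automatically.

### 3.3 Three classes of designs

We consider three nested classes of first-stage designs.

1. *Fixed allocation.* Assignments do not depend on outcomes, and the number $J_a$ of clusters receiving each mechanism is nonrandom. This class includes JIM's design.
2. *Random allocation.* The vector of assignments has any distribution that does not depend on outcomes.
3. *Sequential allocation.* Clusters are assigned one at a time. The next cluster and its mechanism may depend on all outcomes observed so far.

A *procedure* is a design together with a possibly randomized test based on all the data. It is *successful* if its rejection probability is at most $\alpha$ under $H_0$ and at least $1-\beta$ under $H_1$, for every population satisfying Assumptions 1 and 2. These are exact finite-sample requirements. Let $J_{\rm fix}$, $J_{\rm ran}$, and $J_{\rm seq}$ be the smallest even $J$ for which the respective class contains a successful procedure.

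## 4 Minimax Sample Size Formulas

Fix $\sigma$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\phi$ be the standard normal density, and define
$$M=\min(m,\mu^{-2}),\quad\Lambda=\log M,\quad\lambda=\log\frac{1-\alpha}\beta,\quad\kappa=\mathbb E(\chi_1^2-1)^+=2\phi(1)=\sqrt{\frac2{\pi e}}.$$
Limits are taken along any sequence $(m,\mu)$ with $M\to\infty$, and $\sim$ means that the ratio tends to one. Theorems 1, 2, and 4 hold for both direct and spillover effects.

### 4.1 Fixed allocation

Consider direct effects with $J_a=J/m$ and $v_a=\sigma^2$. Ignoring the factor $J/(J-1)$, JIM's Theorem 6 assigns the same sample size to every alternative with $\Delta=\mu$, namely
$$\frac{s^2(\chi^2_{1-\alpha}(m),1-\beta,m)\,\sigma^2}{\mu^2}\sim(z_{1-\alpha}+z_{1-\beta})\sqrt{2m}\,\frac{\sigma^2}{\mu^2}.\tag{1}$$
Here $s^2$ is the noncentrality at which a $\chi^2$ test attains the desired power, and $z_p$ is a normal quantile. Thus $H_1$ consists of the alternatives for which their formula regards (1) as sufficient. It contains the narrower alternative of their Theorem 7, in which $|\mathrm{ADE}(a)|=\mu$ for all $a$.

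**Theorem 1 (Lower Bound for Fixed Allocation).** *Under Assumptions 1 and 2, there is $c=c(\alpha,\beta)>0$ such that $J_{\rm fix}\ge c\sqrt m\,\sigma^2/\mu^2$ for all large $M$.*

Any improvement in the order of (1) must therefore come from a different kind of design.

### 4.2 Random allocation

Both of our designs use a small constant $\eta\in(0,1/4)$ and take the clusters in uniformly random order. Let $T=\lceil\sqrt\Lambda/\mu^2\rceil$. For spillover effects, the first $T$ clusters form a pilot sample. They receive independent uniform mechanisms, and $\widehat\theta_0$ is the mean of their summaries. For direct effects there is no pilot sample and $\widehat\theta_0=0$. Clusters left over at the end are assigned arbitrarily.

The random allocation forms a few large groups of clusters and many small ones. For $i=1,\dots,I=\lceil(\lambda+2\eta)M\rceil$, set
$$x_i=\mu\sqrt{\frac{i-1+\eta}{\lambda+2\eta}},\qquad y_i=(1-3\eta)x_i,\qquad J_{(i)}=\left\lceil\frac{(2\sigma^2+2y_i)\log(i\Lambda^2)}{y_i^2}\right\rceil.$$
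Group $i$ consists of the next $J_{(i)}$ clusters. All of them receive the mechanism $a_i$, where $a_1,\dots,a_I$ are independent and uniform. With $\overline X_i$ denoting the mean summary in group $i$, we reject if $\|\overline X_i-\widehat\theta_0\|>(1-\eta)x_i$ for some $i$.

**Theorem 2 (Minimax Sample Size for Random Allocation).** *Under Assumptions 1 and 2, as $M\to\infty$,*
$$J_{\rm ran}\sim\lambda\,(\log M)^2\,\frac{\sigma^2}{\mu^2}.$$

The size of the test above tends to zero. To attain the constant $\lambda$ as $\eta\downarrow0$, we use up the remaining level by an independent randomized rejection. Omitting this step replaces $\lambda$ by $\log(1/\beta)$, an increase of about 3% when $\alpha=0.05$ and $\beta=0.2$. The same remark applies to the next design.

### 4.3 Sequential allocation

The sequential design consists of *runs*. A run assigns successive clusters to one mechanism and observes their centered summaries $W_1,W_2,\dots$, each of the form $X_j(a)-\widehat\theta_0$. It monitors
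$$U_t=\frac1{t(t-1)}\sum_{i\ne k\le t}\langle W_i,W_k\rangle,$$
which under independent sampling is unbiased for $\|\mathbb EW_1\|^2$. Let $U_t^{(-i)}$ be the same statistic computed without $W_i$.

A run has parameters $t_0\ge2$ and $H>0$. It first observes $t_0$ clusters and passes step $t_0$ with probability $\min(1,U_{t_0}^+/H)$. If it has passed step $t-1<T$, it observes $W_t$ and passes step $t$ with probability
$$r_t=\frac{U_t^+}{t^{-1}\sum_{i\le t}(U_t^{(-i)})^+},\qquad 0/0=0.\tag{2}$$
The run ends at its first failure or after step $T$.

Since $U_t$ is the mean of the $U_t^{(-i)}$, we have $r_t\le1$. The run stops if $U_t\le0$ and continues if all leave-one-out estimates are positive. For scalar summaries, $U_t>0$ means that the usual $t$ statistic exceeds one in absolute value. This is the critical square-root boundary for Brownian motion (Breiman, 1967; Shepp, 1967). The randomization in (2) is inspired by the use of reverse martingales in Bernoulli factories (Nacu and Peres, 2005; Łatuszyński et al., 2011). It yields bounds that need only exchangeability, and so apply to finite populations.

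**Theorem 3 (Finite-Sample Properties of a Run).** *Let $W_1,\dots,W_T$ be exchangeable with $\|W_t\|\le1$, and let $2\le t_0\le t\le T$. For an absolute constant $C$,*
$$\Pr(\text{the run passes step }t)\le\frac{\mathbb EU_t^+}H,\qquad\Pr(\text{the run passes step }T)\ge\mathbb E\frac{U_T^+}{H+U_T^++C/t_0}.$$

Roughly, a run on mechanism $a$ reaches the end with probability $\|d_a\|^2/H$. This is linear in the squared effect, so one rule serves every degree of sparsity. Under $H_0$, a run passes step $t$ with probability at most about $\kappa\sigma^2/(Ht)$. Summing over $t$ produces the logarithm and the constant $\kappa$.

To complete the design, set
$$K=M\mu^2,\quad t_0=\lceil1/K\rceil+1,\quad H=K\sqrt\Lambda,\quad N=\left\lceil\frac{(\lambda+\eta)H}{\mu^2}\right\rceil,\quad J^\circ=\frac{\kappa(\lambda+\eta)\sigma^2\Lambda}{\mu^2}.$$
Let $J$ be the smallest even integer that is at least $(1+2\eta)J^\circ$. Perform up to $N$ runs, each on an independent uniform mechanism. Reject if a run passes step $T$, or if more than $(1+\eta)J^\circ$ clusters have been used when a run is due to start.

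**Theorem 4 (Minimax Sample Size for Sequential Allocation).** *Under Assumptions 1 and 2, as $M\to\infty$,*
$$J_{\rm seq}\sim\sqrt{\frac2{\pi e}}\;\lambda\,(\log M)\,\frac{\sigma^2}{\mu^2}.$$

The lower bound covers all sequential designs, including those that interleave mechanisms or return to abandoned ones. Table 1 compares the formulas.

**Table 1.** Leading terms of $J\mu^2/\sigma^2$ as $M\to\infty$, at level 0.05 and power 0.8.

| Formula (1), balanced allocation | Best random allocation | Best sequential allocation |
|:-:|:-:|:-:|
| $3.52\sqrt m$ | $1.56(\log M)^2$ | $0.75\log M$ |

## 5 Concluding Remarks

With many mechanisms, the sample size for JIM's joint null hypotheses can be reduced from a polynomial to a polylogarithmic function of $m$, and Theorems 2 and 4 give the exact first-order limits of this reduction. Several questions remain. First, the lower-order terms in our constructions decay slowly. We claim no gain for experiments with a few mechanisms, and Table 1 should not be used to plan them. Second, our designs test a global hypothesis and do not estimate every effect precisely. Third, outcomes in field experiments arrive late, so it would be useful to know how much of the sequential gain is available with two or three waves.

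## References

Baird, S., Bohren, J. A., McIntosh, C., and Özler, B. (2018). Optimal design of experiments in the presence of interference. *Review of Economics and Statistics* 100, 844–860.

Breiman, L. (1967). First exit times from a square root boundary. *Proceedings of the Fifth Berkeley Symposium* 2(2), 9–16.

Castro, R. M. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* 20, 2217–2246.

Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *Proceedings of FOCS*.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* 32, 962–994.

Goldreich, O. (2014). On multiple input problems in property testing. *Proceedings of RANDOM*.

Haupt, J., Castro, R. M., and Nowak, R. (2011). Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory* 57, 6222–6235.

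Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. *Journal of the American Statistical Association* 103, 832–842.

Imbens, G., Masoero, L., Rakhlin, A., Richardson, T. S., and Vijaykumar, S. (2026). Demonstration experiments. arXiv:2603.06941.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jamieson, K., Haas, D., and Recht, B. (2016). On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.

Jiang, Z., Imai, K., and Malani, A. (2023). Statistical inference and power analysis for direct and spillover effects in two-stage randomized experiments. *Biometrics* 79, 2370–2381. arXiv:2011.07677.

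Kiefer, J. (1958). On the nonrandomized optimality and randomized nonoptimality of symmetrical designs. *Annals of Mathematical Statistics* 29, 675–699.

Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O., and Roberts, G. O. (2011). Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms* 38, 441–452.

Levi, R., Ron, D., and Rubinfeld, R. (2014). Testing similar means. *SIAM Journal on Discrete Mathematics* 28, 1699–1724.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability* 15, 93–115.

Sandoval, R. J., Waudby-Smith, I., and Jordan, M. I. (2026). Multi-armed sequential hypothesis testing by betting. arXiv:2603.17925.

Shepp, L. A. (1967). A first passage problem for the Wiener process. *Annals of Mathematical Statistics* 38, 1912–1914.

# Supplementary Appendix

Section S1 proves Theorem 3 and the upper bounds in Theorems 2 and 4. Section S2 proves Theorem 1 and the matching lower bounds. Constants may depend on $\alpha,\beta,\sigma,\eta$, except in Section S1.2, where they are absolute. All error terms are uniform over populations.

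## S1 Proofs of the Upper Bounds

We may draw the second-stage assignments for all pairs $(j,a)$ independently in advance, so that the whole array $\{X_j(a)\}$ is defined. We use four facts.

(a) Let $\overline X$ be the mean of $X_j(a)$ over a simple random sample of $n$ clusters. Then $\mathbb E\|\overline X-\theta_a\|^2\le\sigma^2/n$. Similarly, $\mathbb E\|\widehat\theta_0-\theta_0\|^2\le1/T$.

(b) By Maclaurin's inequality, the moment generating function of $\overline X$ is at most that of a mean of $n$ independent copies of a single draw. Hence Bernstein's inequality gives, for every unit vector $e$ and $y>0$,
$$\Pr(\langle e,\overline X-\theta_a\rangle>y)\le\exp\{-ny^2/(2\sigma^2+2y)\}.$$

(c) We have $\|X_j(a)-\widehat\theta_0\|\le1$ and $\|d_a\|\le1$. Under $H_1$,
$$\frac1m\sum_a\min(\|d_a\|^2,K)\ge\mu^2.\tag{S1}$$
Indeed, if some term is truncated, then $K<1$, so $K=m\mu^2$ and that term alone gives (S1).

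(d) It suffices to construct a test with size at most $\alpha_M=o(1)$ and type II error at most $e^{-\lambda-\eta}+o(1)$. An additional independent rejection with probability $\alpha-\alpha_M$ then gives size at most $\alpha$. The type II error becomes at most $\beta e^{-\eta}+o(1)$, which is below $\beta$ for large $M$.

### S1.1 Upper bound in Theorem 2

*Number of clusters.* We have $\sum_{i\le I}\log(i\Lambda^2)/(i-1+\eta)\sim\Lambda^2/2$. Since $M\le\mu^{-2}$, each of $T$, $I$, and $\sum_i\log(i\Lambda^2)/y_i$ is $O(\Lambda/\mu^2)$. Therefore
$$T+\sum_iJ_{(i)}\sim\frac{\lambda+2\eta}{(1-3\eta)^2}\cdot\frac{\sigma^2\Lambda^2}{\mu^2}.$$

*Size.* By (a), $\|\widehat\theta_0-\theta_0\|\le\eta x_1/2$ with probability $1-o(1)$. On this event, rejection under $H_0$ implies $\|\overline X_i-\theta_{a_i}\|>(1-2\eta)x_i$ for some $i$. Fix a finite set of unit vectors such that $\max_e\langle e,x\rangle\ge(1-\eta)\|x\|$ for all $x$. Then $\langle e,\overline X_i-\theta_{a_i}\rangle>y_i$ for some $e$ in this set. By (b), the total probability of these events is $O\{\sum_{i\le I}(i\Lambda^2)^{-1}\}=o(1)$.

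*Power.* For any $y\ge0$, at least $\min(I,y)-\eta$ indices $i\le I$ satisfy $i-1+\eta\le y$. Taking $y=(\lambda+2\eta)\|d_a\|^2/\mu^2$, averaging over $a$, and using (S1) gives
$$\sum_i\Pr(\|d_{a_i}\|\ge x_i)\ge\lambda+\eta.$$
By independence, some $i$ has $\|d_{a_i}\|\ge x_i$ with probability at least $1-e^{-\lambda-\eta}$. The first such index is independent of the cluster order and the array. For this index, (a) gives
$$\Pr(\|\overline X_i-\theta_{a_i}\|\ge\eta x_i/2)\le2/\{\eta^2\log(\Lambda^2)\}=o(1).$$
Outside this event and the exceptional event for $\widehat\theta_0$, the test rejects. Applying (d) and letting $\eta\downarrow0$ completes the proof. ∎

### S1.2 Proof of Theorem 3

Let $\mathcal E_t$ be generated by the unordered collection $\{W_1,\dots,W_t\}$ and by $W_{t+1},\dots,W_T$. These $\sigma$-fields decrease in $t$. By exchangeability,
$$U_t=\mathbb E(U_{t-1}\mid\mathcal E_t),\qquad r_t=U_t^+/\mathbb E(U_{t-1}^+\mid\mathcal E_t).$$
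Set $w_t=U_{t_0}^+r_{t_0+1}\cdots r_t$. Since $r_t$ is $\mathcal E_t$-measurable, induction gives
$$\mathbb E(w_t\mid\mathcal E_t)=U_t^+.\tag{S2}$$
Given the whole sequence, the run passes step $t$ with probability $w_t/\max(H,U_{t_0})$. This proves the first inequality.

For the second, condition on $\mathcal E_T$ and suppose that $U_T>0$. Let $Q$ have density $w_T/U_T$ with respect to the conditional law. Under $Q$, all $U_t$ with $t_0\le t\le T$ are positive. The variables $r_t,\dots,r_T$ are $\mathcal E_t$-measurable, so (S2) implies, for $t>t_0$,
$$\mathbb E_Q(U_{t-1}^2\mid\mathcal E_t)=\frac{\mathbb E\{(U_{t-1}^+)^3\mid\mathcal E_t\}}{\mathbb E(U_{t-1}^+\mid\mathcal E_t)}.\tag{S3}$$

Let $\overline W_t$ be the mean of the first $t$ observations. Direct calculation gives
$$U_t\le\|\overline W_t\|^2\le U_t^++1/t\tag{S4}$$
and
$$(t-2)(U_{t-1}-U_t)=2U_t-\frac{2\langle W_t,\,t\overline W_t-W_t\rangle}{t-1}.$$
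When $U_t>0$, it follows that
$$|U_{t-1}-U_t|\le D_t:=C(U_t+1/t)^{1/2}/t.$$
If $U_t\ge D_t$, the positive parts in (S3) can be dropped, and the ratio is at most
$$(U_t^3+3U_tD_t^2+D_t^3)/U_t\le U_t^2+4D_t^2.$$
If $0<U_t<D_t$, the ratio is at most $(U_t+D_t)^2\le U_t^2+3D_t^2$.

Put $c_t=\{\mathbb E_Q(U_t^2)+t^{-2}\}^{1/2}$. Then $\mathbb E_Q(U_t+1/t)\le2c_t$ and $(t-1)^{-2}-t^{-2}\le Cc_t/t^2$. Hence
$$c_{t-1}^2\le c_t^2+Cc_t/t^2\le(c_t+C/t^2)^2.$$
Summing over $t$ yields $\mathbb E_QU_{t_0}\le c_{t_0}\le U_T+C/t_0$. By Jensen's inequality, the conditional probability of passing step $T$ is
$$U_T\,\mathbb E_Q\frac1{\max(H,U_{t_0})}\ge\frac{U_T}{H+\mathbb E_QU_{t_0}}\ge\frac{U_T}{H+U_T+C/t_0}.$$
Taking expectations completes the proof. ∎

### S1.3 Upper bound in Theorem 4

We first bound the expectation in Theorem 3.

**Lemma S1.** *Sample $W_1,\dots,W_t$, $t\ge2$, without replacement from a finite population in the unit ball of $\mathbb R$ or $\mathbb R^2$. Let $e=\mathbb EW_1$ and $v=\mathbb E\|W_1-e\|^2$. There is a universal sequence $\omega_t\to0$ such that*
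$$\mathbb EU_t^+\le(\kappa v+\omega_t)/t+2\|e\|/\sqrt t+\|e\|^2.$$

*Proof.* Let $U_t'$ be computed from $W_i'=W_i-e$. Then
$$U_t=U_t'+2\langle e,\overline W_t-e\rangle+\|e\|^2,\qquad\mathbb E\|\overline W_t-e\|\le t^{-1/2}.$$
It remains to bound $\mathbb E(U_t')^+$. Both $U_t'$ and $v$ are sums over coordinates, so we may assume that $W_i'$ is scalar. With $S=\sum_iW_i'$,
$$t(t-1)(U_t')^+\le(S^2-tv)^++\Big|\sum_iW_i'^2-tv\Big|.$$
The last term has expectation $O(\sqrt t)$. By Theorem 4 of Hoeffding (1963), the expectation of a continuous convex function of $S$ is no larger than under sampling with replacement. For independent bounded summands, the Lindeberg theorem and uniform integrability give $\mathbb E(S^2/t-v)^+=\kappa v+o(1)$. The error is uniform, because this argument applies to any sequence of distributions along which $v$ converges. ∎

*Depletion of the population.* Let $J'=\lfloor(1+\eta)J^\circ\rfloor$. For large $M$ we have $J-J'\ge\eta J^\circ\ge T$, so every run that starts can be completed. For $s\le J'$, let $\theta_a(s)$ and $v_a(s)$ be the means of $X_j(a)$ and $\|X_j(a)-\theta_a\|^2$ over the last $J-s$ clusters. Both are martingales in $s$ for the filtration generated by the array and the first $s$ clusters. Doob's inequality gives
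$$\mathbb E\max_{s\le J'}\|\theta_a(s)-\theta_a\|^2=O(\mu^2/\Lambda),\qquad\mathbb E\max_{s\le J'}|v_a(s)-v_a|=O(M^{-1/2}).$$
Put $e_a(s)=\theta_a(s)-\widehat\theta_0-d_a$, and call $s$ *regular* if
$$\frac1m\sum_a\|e_a(s)\|^2\le\mu^2\Lambda^{-1/4}\quad\text{and}\quad\frac1m\sum_av_a(s)\le\sigma^2+\Lambda^{-1}.$$
By (a) and Markov's inequality, all $s\le J'$ are regular with probability $1-o(1)$.

Consider a run that starts at a regular $s$, and condition on the array and the past. Its mechanism $a$ is uniform. Given $a$, it samples without replacement from a population with mean $d_a+e_a(s)$ and variance at most $\min\{1,v_a(s)\}$.

*Size.* Under $H_0$, every $d_a$ is zero. By Theorem 3 and (S4), the run passes step $T$ with conditional probability at most
$$(\mu^2\Lambda^{-1/4}+1/T)/H=o(1/N).$$
Next, $T/t_0$ is of order $M\sqrt\Lambda$. Thus $\sum_{t=t_0}^T1/t\sim\Lambda$ and $\sum_{t=t_0}^T\omega_t/t=o(\Lambda)$. Also $t_0H=O(\sqrt\Lambda)$. By Theorem 3 and Lemma S1, the conditional expected length of the run is at most
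$$t_0+\frac{\{\kappa\sigma^2+o(1)\}\Lambda+O(\mu\Lambda^{-1/8}\sqrt T+\mu^2\Lambda^{-1/4}T)}H=\frac{\{\kappa\sigma^2+o(1)\}\Lambda}H.$$
These conditional expectations sum to at most $\{1+o(1)\}J^\circ$ over the runs with regular starts. Each length is at most $T$, so the martingale of centered lengths has variance $O(TJ^\circ)=o\{(J^\circ)^2\}$. The pilot sample has $o(J^\circ)$ clusters. By Chebyshev's inequality, the budget $(1+\eta)J^\circ$ is exceeded with probability $o(1)$. The size is therefore $o(1)$.

*Power.* At a regular start, $\mathbb E\|\overline W_T-d_a\|^2=o(\mu^2)$, where the expectation includes the choice of $a$. The map $x\mapsto\min(\|x\|,\sqrt K)$ is 1-Lipschitz. The triangle inequality in $L^2$, together with (S1) and (S4), gives
$$\mathbb E\min(U_T^+,K)\ge\mathbb E\min(\|\overline W_T\|^2,K)-1/T\ge\{1-o(1)\}\mu^2.$$
By Theorem 3, the run passes step $T$ with conditional probability at least
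$$\frac{\mathbb E\min(U_T^+,K)}{H+K+C/t_0}\ge\{1-o(1)\}\frac{\mu^2}H.$$
The test accepts only if all $N$ runs start and fail. This has probability at most $e^{-\lambda-\eta}+o(1)$. Applying (d) and letting $\eta\downarrow0$ completes the proof. ∎

## S2 Proofs of the Lower Bounds

Fix a sequence of successful procedures with $M\to\infty$, and put $\nu=\mu/\sigma$.

We first show that $J\to\infty$. Start from the population in which all outcomes equal $1/2$. On a random set of $\lceil8m\mu^2\rceil$ mechanisms, change the treated outcomes to one for direct effects, or all outcomes to one for spillover effects. The fraction $f$ of changed mechanisms tends to zero, and $\Delta^2\ge f(1-f)/4\ge\mu^2$ for large $M$. The data are unaffected unless a changed mechanism is used, which has probability at most $Jf$. Hence $Jf\ge1-\alpha-\beta$.

### S2.1 Reduction to independent coins

For $b\in[-1/4,1/4]^m$, let $\widetilde b_a$ be $b_a$ rounded away from zero to a multiple of $2/J$. Independently for each $a$, draw $(\xi_1(a),\dots,\xi_J(a))$ uniformly among the $\pm1$ vectors with mean $\widetilde b_a$. Define
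$$Y_{ij}(z,a)=\begin{cases}\{1+(2z-1)\sigma\xi_j(a)\}/2&\text{for direct effects,}\\1/2+\sigma\xi_j(a)&\text{for spillover effects.}\end{cases}$$
These populations satisfy Assumptions 1 and 2, and $H_0$ holds exactly when $b=0$. If a fraction $f$ of the $b_a$ are nonzero, the Cauchy–Schwarz inequality gives, in both problems,
$$\Delta^2\ge\sigma^2(1-f)\,m^{-1}\sum_ab_a^2.\tag{S5}$$
Whichever unused cluster is chosen, a use of mechanism $a$ amounts to one draw without replacement from an urn of $J$ signs with mean $\widetilde b_a$.

Let $T_*=\lceil J/\Lambda\rceil$. In the *coin experiment*, coin $a$ produces independent signs with mean $b_a$. It may be tossed at most $T_*$ times, and $b_a$ is disclosed after the $T_*$th toss. We run the given procedure in this experiment as follows. The first $T_*$ uses of mechanism $a$ are answered by tosses. Later uses are answered by simulated draws from what would remain of the urn. This is possible for large $M$, because the urn initially holds at least $T_*$ signs of each kind.

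**Lemma S2.** *The rejection probabilities in the urn and coin experiments differ by $o(1)$, uniformly in $b$.*

*Proof.* Suppose that $t<T_*$ earlier draws for mechanism $a$ have sum $S$. The conditional mean of the next urn draw is $b'=(J\widetilde b_a-S)/(J-t)$. For large $M$,
$$|b'|\le1/2,\qquad|b'-b_a|\le C(1+|S-tb_a|)/J.$$
The Kullback–Leibler divergence of the coin toss from this draw is at most $(b'-b_a)^2/(1-b'^2)$. Simulated draws contribute nothing.

In the coin experiment, let $N_a$ be the total number of tosses of coin $a$. Its centered sum $S-tb_a$ is a martingale as the experiment proceeds, so its maximal square has expectation at most $4\mathbb EN_a$. By the chain rule, the total divergence is at most
$$CJ^{-2}\Big(J+4T_*\sum_a\mathbb EN_a\Big)=O(T_*/J)=o(1).$$
Pinsker's inequality completes the proof. ∎

### S2.2 Proof of Theorem 1

The $\lfloor m/2\rfloor$ least used mechanisms have $J_a\le2J/m<T_*$ for large $M$. Give them independent symmetric biases $\pm3\nu$, and give the others bias zero. By (S5), $H_1$ holds. The likelihood ratio $L$ of this mixture to $b=0$ in the coin experiment satisfies
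$$\mathbb E_0L^2=\prod_a\frac{(1+9\nu^2)^{J_a}+(1-9\nu^2)^{J_a}}2\le\prod_a\cosh(9\nu^2J_a)\le\exp(81\nu^4J^2/m),$$
where the products run over the selected mechanisms. By Lemma S2,
$$1-\alpha-\beta-o(1)\le\tfrac12(\mathbb E_0L^2-1)^{1/2}.$$
Thus $J\ge c\sqrt m/\nu^2$. ∎

### S2.3 From one coin to many

The next lemma reduces both remaining lower bounds to an inequality for a single coin. Write $\Pr_b$ for the law of the tosses of a coin with mean $b$.

**Lemma S3.** *Fix $\eta\in(0,1/4)$. Let $\Pi$ be a symmetric measure on $\{b:0<b^2\le\nu^2M^{1-\eta}\}$, with total mass $\varepsilon=O(M^{-\eta})$ and $\int b^2\,\Pi(db)\sim(1+\eta)\nu^2$. Let $\gamma\ge\nu^2/\Lambda^2$ and $\zeta=o(\Lambda^{-3})$. Suppose that*
$$\int{\Pr}_b(D)\,\Pi(db)\le\gamma\,\mathbb E_0\tau+\zeta\,{\Pr}_0(D)\tag{S6}$$
*for every stopping time $\tau\le J$ and every event $D$ determined by the first $\tau$ tosses. Then successful sequential procedures satisfy $\gamma J\ge\lambda-o(1)$. If (S6) is assumed only for constant $\tau$, the conclusion holds for random allocation.*

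*Proof.* We may assume that $\gamma J\le\lambda$, so that $J\nu^2=O(\Lambda^2)$. Draw the $b_a$ independently from $\Pi$ plus an atom of mass $1-\varepsilon$ at zero. They tend to zero uniformly, since $\nu^2M\le\sigma^{-2}$. The variance of $m^{-1}\sum_ab_a^2$ is $O(\nu^4M^{-\eta})$, and the fraction of nonzero biases is $o_p(1)$. By (S5), $H_1$ holds with probability $1-o(1)$. Lemma S2 therefore gives
$${\Pr}_0(\text{accept})\ge1-\alpha-o(1),\qquad\mathbb E_0\{L\,\mathbf 1(\text{accept})\}\le\beta+o(1),\tag{S7}$$
where $L$ is the likelihood ratio of the mixture to $b=0$ in the coin experiment. It suffices to show that $\log L\ge-\gamma J-o_p(1)$ under $b=0$, because (S7) then implies $\beta\ge(1-\alpha)e^{-\gamma J}-o(1)$. All expectations below are under $b=0$.

*Step 1: one coin.* After tosses $\xi_1,\dots,\xi_t$, put
$$\ell_b(t)=\prod_{i\le t}(1+b\xi_i),\qquad F_t=\int\{\ell_b(t)-1\}\,\Pi(db).$$
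Then $F_t$ is a mean-zero martingale with $F_t\ge-\varepsilon$. Moreover,
$$\{\ell_b(t)+\ell_{-b}(t)\}/2\ge(1-b^2)^{t/2}\ge1-tb^2,$$
so $F_t\ge-Ct\nu^2$.

Let $\delta=\Lambda^{-3}$, and say that the coin is *flagged* at the first time $\rho$ with $F_\rho\ge\delta$. One toss multiplies $F_t+\varepsilon$ by at most $5/4$, so $F_\rho\le2\delta$ for large $M$. For $D=\{\rho\le\tau\}$,
$$\delta\,{\Pr}_0(D)\le\mathbb E_0(F_\rho\mathbf 1_D)\le\int{\Pr}_b(D)\,\Pi(db).$$
Combining this with (S6), and writing $\gamma'=\gamma/(1-\zeta/\delta)\sim\gamma$, gives
$$\mathbb E_0\{F_\rho\mathbf 1(\rho\le\tau)\}\le\gamma'\,\mathbb E_0\tau.\tag{S8}$$

*Step 2: linearization.* In the full experiment, let $N_a(s)$ count the tosses of coin $a$ in the first $s$ steps. Let $\widetilde F_a(s)$ be its value of $F$, frozen once the coin is flagged. We omit the argument when $s=J$. Each $\widetilde F_a(s)$ is a mean-zero martingale bounded below by $-CN_a(s)\nu^2$. Hence
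$$\sum_a\mathbb E|\widetilde F_a|=O(J\nu^2)=O(\Lambda^2).\tag{S9}$$
The expected number of flagged coins is therefore $O(\Lambda^5)$. At most $\Lambda$ coins are disclosed.

Let $G_a=\widetilde F_a$ if coin $a$ is unflagged, and $G_a=0$ otherwise. Then $|G_a|\le\delta$, so $\sum_a\mathbb EG_a^2=O(\delta\Lambda^2)=o(1)$. The ratio $L$ is a product over coins. The factor of an unflagged, undisclosed coin is $1+G_a$, and every other factor is at least $1-\varepsilon$. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$\log L\ge\sum_aG_a-\sum_aG_a^2-\delta\Lambda-O_p(\varepsilon\Lambda^5)=\sum_aG_a-o_p(1).$$
It remains to show that $\sum_aG_a\ge-\gamma'J-o_p(1)$.

*Step 3: random allocation.* Given the allocation, the $G_a$ are independent and their variances sum to $o(1)$. Since $\widetilde F_a$ has mean zero, (S8) shows that $G_a$ has conditional mean at least $-\gamma'N_a$. Chebyshev's inequality gives the claim.

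*Step 4: sequential allocation.* For a single coin with a given history of $t$ tosses, define
$$V_t=\sup_{t\le\tau\le J}\mathbb E_0\{F_\rho\mathbf 1(\rho\le\tau)-\gamma'(\tau-t)\mid\xi_1,\dots,\xi_t\},$$
where the supremum is over stopping times. Then $0\le V_t\le2\delta$, and $V_t=F_\rho$ for $t\ge\rho$. The process $V_t-\gamma't$ is a supermartingale, and $V_0=0$ by (S8).

Let $V_a(s)$ be the value for coin $a$ after $s$ steps of the full experiment, and put $R_a(s)=\widetilde F_a(s)-V_a(s)$. Then $|R_a(s)|\le3\delta$ and $R_a\le G_a$. The process $R_a(s)+\gamma'N_a(s)$ is a submartingale starting at zero. Write its Doob decomposition as $\Xi_a(s)+A_a(s)$, with $\Xi_a$ a martingale and $A_a$ nondecreasing.

Since $\mathbb ER_a\le0$, we have $\sum_a\mathbb EA_a\le\gamma'J$. Also $\sum_a\mathbb EV_a\le\gamma'J$, so (S9) gives $\sum_a\mathbb E|R_a|=O(\Lambda^2)$. Expanding the square,
$$\begin{aligned}\mathbb E\Xi_a^2&\le\mathbb E\sum_s\{R_a(s)-R_a(s-1)\}^2\\&=\mathbb ER_a^2-2\,\mathbb E\sum_sR_a(s-1)\{R_a(s)-R_a(s-1)\}\\&\le C\delta\,(\mathbb E|R_a|+\mathbb EA_a+\gamma'\mathbb EN_a).\end{aligned}$$
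We include the choice of the next coin in the conditioning at each step. Then only one $\Xi_a$ moves at a time, so these martingales are orthogonal and $\mathbb E(\sum_a\Xi_a)^2=O(\delta\Lambda^2)=o(1)$. Consequently,
$$\sum_aG_a\ge\sum_aR_a\ge\sum_a\Xi_a-\gamma'J=-\gamma'J-o_p(1).\qquad∎$$

### S2.4 Lower bound in Theorem 2

Put $c_\eta=(1+\eta)/(1-2\eta)$. Define $\Pi$ by $b=\pm\nu e^{u/2}$, with equally weighted signs, where $u$ has intensity
$$2c_\eta\Lambda^{-2}ue^{-u}\,du,\qquad\eta\Lambda\le u\le(1-\eta)\Lambda.$$
Its mass is $O(M^{-\eta})$, and $\int b^2\,\Pi(db)=(1+\eta)\nu^2$. We verify (S6) for a constant $\tau=t\ge1$; the case $t=0$ is immediate. We truncate the likelihood ratio as in sparse mixture detection (Ingster and Suslina, 2003; Donoho and Jin, 2004):
$${\Pr}_b(D)\le{\Pr}_b\{\log\ell_b(t)>(1-\eta)u\}+e^{(1-\eta)u}\,{\Pr}_0(D).\tag{S10}$$
The last term integrates to $O(M^{-\eta^2})\Pr_0(D)$.

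First suppose that $tb^2\le2(1-2\eta)u$. Under $\Pr_b$, the mean of $\log\ell_b(t)$ is $tb^2\{1+o(1)\}/2$, which is at most $(1-3\eta/2)u$ for large $M$. Each of its $t$ summands has range at most $3|b|$. By Hoeffding's inequality and $tb^2\le2\Lambda$, the first term in (S10) is at most
$$\exp\{-c\Lambda^2/(tb^2)\}\le C(tb^2)^2/\Lambda^4\le Ctb^2/\Lambda^3.$$
This integrates to $O(t\nu^2/\Lambda^3)$.

If any values of $u$ remain, their infimum $u_*$ satisfies $t\nu^2e^{u_*}\ge2(1-2\eta)u_*$. Their total mass is at most
$$\frac{2c_\eta(u_*+1)e^{-u_*}}{\Lambda^2}\le\Big(1+\frac1{\eta\Lambda}\Big)\frac{c_\eta\,t\nu^2}{(1-2\eta)\Lambda^2}.$$
Thus (S6) holds with $\gamma\sim c_\eta\nu^2/\{(1-2\eta)\Lambda^2\}$. Applying Lemma S3 and letting $\eta\downarrow0$ gives $J_{\rm ran}\ge\{\lambda-o(1)\}\Lambda^2/\nu^2$. ∎

### S2.5 Lower bound in Theorem 4

The constant $\kappa$ comes from the following optimal stopping inequality.

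**Lemma S4.** *Let $B$ be a standard Brownian motion. For each $\eta>0$ there is $C_\eta$ such that, for every $h_0>0$ and every integrable stopping time $\vartheta>0$,*
$$\mathbb E\int_{|h|\ge h_0}|h|^{-3}e^{hB_\vartheta-h^2\vartheta/2}\,dh\le\frac{1+\eta}\kappa\,\mathbb E\vartheta+\frac{C_\eta}{h_0^2}.$$
*More generally, if the expectation on the left is restricted to an event $D$, the last term may be multiplied by $\Pr(D)$.*

*Proof.* Define an even function $g$ by $g=0$ on $[-1,1]$ and
$$g(z)=(z^2-1)\int_1^z\frac{1-y\phi(y)/\phi(1)}{\phi(y)(y^2-1)^2}\,dy,\qquad z>1.$$
The function $y\phi(y)$ is maximized at $y=1$. The integrand is therefore nonnegative and extends smoothly to $y=1$. Hence $g\ge0$, and $g$ is continuously differentiable with a locally bounded, piecewise continuous second derivative.

For $z>1$,
$$\phi(z)\{(z^2-1)g'(z)-2zg(z)\}=1-z\phi(z)/\phi(1).$$
Differentiating and dividing by $(z^2-1)\phi(z)$ gives
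$$g''-zg'+2g=1/\phi(1)=2/\kappa.$$
By l'Hôpital's rule,
$$g(z)\sim\sqrt{2\pi}\,z^{-3}e^{z^2/2}\qquad(z\to\infty).\tag{S11}$$
In particular, $\int g\phi<\infty$.

Put $\Psi(t,x)=t\,g(x/\sqrt t)$. Away from $|x|=\sqrt t$,
$$(\partial_t+\tfrac12\partial_x^2)\Psi=\kappa^{-1}\mathbf 1(|x|>\sqrt t).$$
Apply the Itô–Tanaka formula from a time $t_1>0$. Since $\Psi\ge0$, localization and Fatou's lemma give
$$\mathbb E\Psi(\vartheta\vee t_1,B_{\vartheta\vee t_1})\le t_1\int g\phi+\mathbb E\vartheta/\kappa.$$
Letting $t_1\downarrow0$ and using Fatou's lemma again,
$$\mathbb E\Psi(\vartheta,B_\vartheta)\le\mathbb E\vartheta/\kappa.\tag{S12}$$

We next claim that, for all real $z$ and all $r>0$,
$$\int_{|y|\ge r}|y|^{-3}e^{yz-y^2/2}\,dy\le(1+\eta)g(z)+C_\eta r^{-2}.\tag{S13}$$
By symmetry, take $z\ge0$. As $z\to\infty$,
$$\int_{1/z}^\infty y^{-3}e^{yz-y^2/2}\,dy=e^{z^2/2}\int_{1/z}^\infty y^{-3}e^{-(y-z)^2/2}\,dy\sim\sqrt{2\pi}\,z^{-3}e^{z^2/2}.$$
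By (S11), this is at most $(1+\eta)g(z)$ once $z$ exceeds some $z_\eta$. The region $y\le1/z$ contributes at most $e\,r^{-2}$ to (S13). For $z\le z_\eta$, the whole integral is at most $e^{z_\eta^2/2}r^{-2}$. This proves (S13).

Substituting $y=h\sqrt t$ in (S13) gives
$$\int_{|h|\ge h_0}|h|^{-3}e^{hx-h^2t/2}\,dh\le(1+\eta)\Psi(t,x)+C_\eta h_0^{-2}.$$
Evaluate this at $(\vartheta,B_\vartheta)$, take expectations over $D$, and use (S12). ∎

We now complete the proof of Theorem 4. Define $\Pi$ by $b=\tanh h$, where $h$ has intensity
$$c_\eta\nu^2\Lambda^{-1}|h|^{-3}\,dh,\qquad h_0^2:=\nu^2M^\eta\le h^2\le\nu^2M^{1-\eta}.$$
Its mass is $O(M^{-\eta})$, and $\int b^2\,\Pi(db)\sim(1+\eta)\nu^2$.

The successive unit displacements of a Brownian motion with drift $h$ are independent signs with mean $\tanh h$. We use them as the tosses. The case $\tau=0$ of (S6) is immediate, so let $\tau\ge1$ and let $\vartheta$ be the time of the $\tau$th displacement. Wald's identity gives $\mathbb E_0\vartheta=\mathbb E_0\tau$. Since $\vartheta$ is finite under every drift, the likelihood ratio identity gives
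$${\Pr}_b(D)=\mathbb E_0\big(\mathbf 1_D\,e^{hB_\vartheta-h^2\vartheta/2}\big).$$
Lemma S4 now yields (S6) with
$$\gamma=\frac{(1+\eta)c_\eta\nu^2}{\kappa\Lambda},\qquad\zeta=O(M^{-\eta}).$$
Applying Lemma S3 and letting $\eta\downarrow0$ gives $J_{\rm seq}\ge\{\kappa\lambda-o(1)\}\Lambda/\nu^2$, which matches the bound of Section S1.3. ∎
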